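\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\mean}{mean}

\begin{document}
\begin{frontmatter}

\title{Tensor-Generated Matrices and the Distribution of Tensor Eigenvalues among Inclusion Discs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A tensor of order $m$ and dimension $n$ has $nD$ complex eigenvalues, counted with algebraic multiplicity, where $D=(m-1)^{n-1}$. The tensor-generated matrix of Xiong and Liu yields families of $n$ discs that contain them, including the Ger\v{s}gorin and Ostrowski discs. We ask how the eigenvalues are shared among these discs. A disc may contain no eigenvalue. We prove, however, that the sum of a subharmonic function over all eigenvalues is at most $D$ times the sum of its maxima on the discs, once the radii are multiplied by $9$. This constant is independent of $m$ and $n$, and the inequality appears to be new even for matrices. For products of distances to a point no enlargement is needed. The same method gives tensor versions of the inequalities of Weyl and Schur. If the generated matrix is an $H$-matrix with positive diagonal and comparison matrix $M$, we also prove that the determinant of the tensor has modulus at least $(\det M)^D$. This bound is attained for every such $M$, and it is strict for weakly irreducible tensors that are not row diagonal.
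\end{abstract}

\end{frontmatter}

\section{Introduction}

Eigenvalues of tensors, introduced by Qi \cite{Qi} and Lim \cite{Lim}, govern the positivity of forms and are the basis of the spectral theory of hypergraphs \cite{CD}. Many problems about tensors are NP-hard \cite{HL}, so regions that contain the eigenvalues and can be read off the entries are of interest. The first such region was the union of Ger\v{s}gorin discs \cite{Qi}, and many refinements have followed, for example \cite{LLK}.

Xiong and Liu \cite{XL} gave a uniform way to obtain such regions. They attach to a tensor an $n\times n$ \emph{tensor-generated matrix}, and show that the tensor is an $H$-tensor when this matrix is an $H$-matrix with positive diagonal. Classical inclusion theorems then carry over to tensors. Among them is Ostrowski's theorem, which involves column sums.

An inclusion theorem treats one eigenvalue at a time. But a tensor of order $m$ and dimension $n$ has $nD$ eigenvalues $\lambda_1,\dots,\lambda_{nD}$, where $D=(m-1)^{n-1}$, and there are only $n$ discs. This suggests the following question.
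\begin{quote}
\emph{Does the tensor-generated matrix control how the eigenvalues are distributed? In particular, is there a sense in which each disc accounts for $D$ of them, however the discs overlap?}
\end{quote}
The eigenvalues cannot in general be matched to the discs, even if the radii are multiplied by a fixed constant (Example~\ref{ex:two}).

For matrices there are classical results in this direction. Schneider \cite{Schneider} bounded products of eigenvalues by products of row sums. Weyl \cite{Weyl} bounded them by products of singular values, which refines an inequality of Schur \cite{Schur}. Ostrowski \cite{Ostrowski} bounded the determinant of an $H$-matrix below by that of its comparison matrix. The usual tools for such results are triangularization, compound matrices and Gaussian elimination, which do not apply directly to tensors.

For tensors, the sum and the product of all eigenvalues are given by the trace and the determinant \cite{Qi,HHLQ}. Determinant inequalities of Hadamard, Ger\v{s}gorin and Minkowski type are discussed in \cite[Section 10]{HHLQ}, and Sombra \cite[Lemma 1.3]{Sombra} bounds resultants above by $\ell_1$-norms of coefficients. Recent work bounds the multiplicity of a single eigenvalue from below \cite{DTZ}, and bounds the eigenvalues of positive definite tensors in terms of their traces and determinant \cite{SNS}. To our knowledge, the question above has not been considered.

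We answer it with three results. Let $a_i=a_{i\cdots i}$, and let $r_1,\dots,r_n$ be any radii that the generated matrix certifies (Definition~\ref{def:adm}), such as the Ger\v{s}gorin or Ostrowski radii. The main result, Theorem~\ref{thm:main}, is that
\[
\sum_{k=1}^{nD}u(\lambda_k)\le D\sum_{i=1}^n\ \max_{|z-a_i|\le 9r_i}u(z)
\]
for every function $u$ that is subharmonic near the discs on the right. We have not found this inequality in the literature even for $m=2$.

Second, no enlargement is needed for products of distances to a point $c$. The numbers $|\lambda_k-c|$ are weakly log-majorized by the numbers $|a_i-c|+r_i$, each taken $D$ times (Theorem~\ref{thm:log}). For $c=0$ and the Ger\v{s}gorin radii, the first of these $nD$ inequalities follows from Qi's theorem and the last from Sombra's bound. Those in between appear to be new. The same argument gives inequalities of Weyl and Schur type.

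Third, if the generated matrix is an $H$-matrix with positive diagonal and comparison matrix $M$, then $|\det\mathcal A|\ge(\det M)^D$ (Theorem~\ref{thm:ost}). This is the best possible lower bound in terms of the generated matrix.

Section~2 collects notation and tools. Section~3 treats the determinant and Section~4 the products of eigenvalues. Section~5 proves the main result and gives examples.

\section{Preliminaries}

\subsection{Tensors and their generated matrices}

Throughout, $m,n\ge2$, $N=\{1,\dots,n\}$, $d=m-1$ and $D=d^{\,n-1}$. Let $\mathcal A\in\mathbb C^{[m\times n]}$ be a complex tensor of order $m$ and dimension $n$. No symmetry is assumed. For $\alpha=(i_2,\dots,i_m)\in N^d$ we write $a_{i\alpha}=a_{ii_2\cdots i_m}$ and $x_\alpha=x_{i_2}\cdots x_{i_m}$, and we let $\nu_j(\alpha)$ be the number of occurrences of $j$ in $\alpha$. Then
\[
(\mathcal Ax^d)_i=a_ix_i^d+b_i(x),\qquad
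b_i(x)=\sum_{\alpha\ne(i,\dots,i)}a_{i\alpha}x_\alpha .
\]
We put $x^{[d]}=(x_1^d,\dots,x_n^d)^\top$. The tensor is \emph{row diagonal} if $a_{i\alpha}=0$ whenever $\alpha$ contains two distinct indices.

The determinant $\det\mathcal A$ is the resultant of the $n$ forms $(\mathcal Ax^d)_i$. With $\mathcal I$ the unit tensor, $\chi(z)=\det(z\mathcal I-\mathcal A)$ is a monic polynomial of degree $nD$. Its roots $\lambda_1,\dots,\lambda_{nD}$, listed with multiplicity, are the eigenvalues of $\mathcal A$. They include the $H$-eigenvalues.

\begin{lemma}[{\cite[Chapter 3]{CLO}, \cite[Proposition 4.3]{HHLQ}}]\label{lem:res}
Let $F=(F_1,\dots,F_n)$ be forms of degree $d$ in $n$ variables.
\begin{enumerate}
\item[(1)] $\Res(F)=0$ if and only if $F$ has a zero $x\ne0$. The resultant is homogeneous of degree $D$ in the coefficients of each $F_i$, and $\Res(x^{[d]})=1$.
\item[(2)] $\Res(BF)=(\det B)^D\Res(F)$ for every $n\times n$ matrix $B$.
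\item[(3)] (Poisson's formula.) Let $F'$ consist of $F_1,\dots,F_{n-1}$ with $x_n$ set to $0$. If $\Res(F')\ne0$, then $F_1(\xi)=\dots=F_{n-1}(\xi)=0$ has $D$ solutions with $\xi_n=1$, counted with multiplicity, and $\Res(F)=\Res(F')^d\prod_\xi F_n(\xi)$.
\end{enumerate}
\end{lemma}

\begin{definition}[\cite{XL}]
Let $S=(s_{ij})$ be given by
\[
s_{ij}=\frac1d\sum_{\alpha\ne(i,\dots,i)}\nu_j(\alpha)\,|a_{i\alpha}| .
\]
The \emph{tensor-generated matrix} $A$ of $\mathcal A$ has diagonal entries $|a_i|-s_{ii}$ and off-diagonal entries $s_{ij}$.
\end{definition}

The key observation of \cite{XL} is that the arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
|b_i(x)|\le\sum_{\alpha\ne(i,\dots,i)}|a_{i\alpha}x_\alpha|\le\sum_{j=1}^ns_{ij}|x_j|^d,\qquad x\in\mathbb C^n .
\end{equation}

A real matrix $M$ with nonpositive off-diagonal entries is a \emph{nonsingular $M$-matrix} if $Mv>0$ for some vector $v>0$. In that case $\det M>0$, $M^{-1}\ge0$, and every principal submatrix is again a nonsingular $M$-matrix. Moreover $(M^{-1})_{ij}>0$ if $i=j$ or if the directed graph of $M$ has a path from $i$ to $j$; see \cite[Chapter 6]{BP}. The generated matrix $A$ is an $H$-matrix with positive diagonal exactly when $\diag(|a_i|)-S$ is a nonsingular $M$-matrix.

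\begin{definition}\label{def:adm}
Radii $r_1,\dots,r_n\ge0$ are \emph{strictly admissible} for $\mathcal A$ if $\diag(r_i)-S$ is a nonsingular $M$-matrix. They are \emph{admissible} if the radii $r_i+\varepsilon$ are strictly admissible for every $\varepsilon>0$. We write
\[
\Gamma_i(\theta)=\{z\in\mathbb C:|z-a_i|\le\theta r_i\}.
\]
\end{definition}

Strictly admissible radii are positive. By Ostrowski's criterion for $H$-matrices \cite{Varga}, the radii
\begin{equation}\label{eq:radii}
r_i=s_{ii}+\Big(\sum_{j\ne i}s_{ij}\Big)^{\gamma}\Big(\sum_{j\ne i}s_{ji}\Big)^{1-\gamma},\qquad 0\le\gamma\le1,
\end{equation}
are admissible. They underlie the Ostrowski sets of \cite{XL}, and $\gamma=1$ gives the Ger\v{s}gorin radii of \cite{Qi}. The radii $r_i=(Sv)_i/v_i$ are also admissible for every vector $v>0$. Hence, whenever the criterion of \cite{XL} shows that $z\mathcal I-\mathcal A$ is an $H$-tensor, $z$ lies outside all discs of some admissible family.

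\begin{lemma}\label{lem:free}
Let the radii $r_i$ be strictly admissible. If $|c_i|\ge r_i$ and $|t_i|\le1$ for all $i$, then $\Res\big((c_ix_i^d-t_ib_i(x))_{i\in N}\big)\ne0$.
\end{lemma}

\begin{proof}
Let $x$ be a common zero and put $y_j=|x_j|^d$. By \eqref{eq:amgm}, $r_iy_i\le(Sy)_i$ for all $i$. Since $\diag(r_i)-S$ has a nonnegative inverse, $y\le0$. So $x=0$.
\end{proof}

Taking $c_i=z-a_i$ and $t_i=1$, and letting $\varepsilon\to0$, we see that the discs $\Gamma_i(1)$ of an admissible family cover all complex eigenvalues.

\subsection{Polynomials without zeros in the polydisc}

We call a polynomial $\Phi(t_1,\dots,t_n)$ \emph{stable} if it has degree at most $D$ in each variable and has no zero with all $|t_i|\le1$. The next lemma is a standard fact from the theory of rational inner functions \cite[Section 5.2]{Rudin}. We include its proof.

\begin{lemma}\label{lem:refl}
Let $\Phi$ be stable and $t\in\mathbb C^n$. Put $\hat t_i=t_i/\max(1,|t_i|)^2$. Then
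\[
|\Phi(t)|\le|\Phi(\hat t)|\prod_{i=1}^n\max(1,|t_i|)^D .
\]
\end{lemma}

\begin{proof}
Let $J=\{i:|t_i|>1\}$. Fix the variables outside $J$ at their values $t_i$, and call the resulting polynomial $Q(w)$, $w\in\mathbb C^J$. Then
\[
Q^*(w)=\overline{Q\big((1/\bar w_i)_{i\in J}\big)}\prod_{i\in J}w_i^D
\]
is a polynomial. The quotient $Q^*/Q$ is holomorphic near the closed unit polydisc and has modulus $1$ when all $|w_i|=1$. So $|Q^*|\le|Q|$ on the polydisc. Evaluate at $w_i=\hat t_i=1/\bar t_i$.
\end{proof}

\section{The tensor-generated matrix and the determinant of an $H$-tensor}

\subsection{The lower bound}

Ostrowski \cite{Ostrowski} proved that an $H$-matrix $B$ with comparison matrix $M$ satisfies $|\det B|\ge\det M$. In the tensor version, Poisson's formula takes the place of a step of Gaussian elimination.

\begin{theorem}\label{thm:ost}
Suppose that the matrix generated by $\mathcal A\in\mathbb C^{[m\times n]}$ is an $H$-matrix with positive diagonal, and let $M=\diag(|a_i|)-S$ be its comparison matrix. Then
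\begin{equation}\label{eq:ost}
|\det\mathcal A|\ge(\det M)^D .
\end{equation}
For every such generated matrix, equality holds for some tensor that generates it.
\end{theorem}

\begin{proof}
We prove \eqref{eq:ost} by induction on $n\ge1$, for every nonnegative matrix $S$ such that $|b_i(x)|\le\sum_js_{ij}|x_j|^d$ for all $i$ and $x$, and such that $M$ is a nonsingular $M$-matrix. For $n=1$ we have $\det\mathcal A=a_1$, and the claim is clear.

For $n\ge2$ put $F=\mathcal Ax^d$ and write
\[
M=\begin{pmatrix}M'&-p\\-q^\top&\mu\end{pmatrix},\qquad p,q\ge0 .
\]
Setting $x_n=0$ preserves the hypotheses, with $M'$ in place of $M$. By induction, $|\Res(F')|^d\ge(\det M')^D>0$, so Poisson's formula applies.

Let $\xi$ be one of the $D$ solutions in that formula. Put $y_j=|\xi_j|^d$ and $y'=(y_1,\dots,y_{n-1})^\top$. For $i<n$ we have $|a_i|y_i=|b_i(\xi)|\le(Sy)_i$. This says that $M'y'\le p$, and therefore $y'\le M'^{-1}p$. It follows that
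\begin{equation}\label{eq:pivot}
|F_n(\xi)|\ge|a_n|-(Sy)_n=\mu-q^\top y'\ge\mu-q^\top M'^{-1}p=\frac{\det M}{\det M'} .
\end{equation}
Multiplying over the $D$ solutions gives \eqref{eq:ost}.

The row diagonal tensor defined by $x\mapsto Mx^{[d]}$ has the same generated matrix as $\mathcal A$. By Lemma~\ref{lem:res}(2) its determinant is $(\det M)^D$.
\end{proof}

\subsection{Weakly irreducible tensors}

A tensor is weakly irreducible exactly when its generated matrix is irreducible \cite{XL}. For these tensors, equality in \eqref{eq:ost} can only come from a matrix.

\begin{theorem}\label{thm:eq}
Under the hypotheses of Theorem~\ref{thm:ost}, suppose that $\mathcal A$ is weakly irreducible and not row diagonal. Then the inequality \eqref{eq:ost} is strict.
\end{theorem}

\begin{proof}
Suppose that equality holds. Then \eqref{eq:pivot} is an equality for each solution $\xi$. Irreducibility gives $M'^{-1}p>0$ and $q^\top M'^{-1}>0$ entrywise. Since $q^\top M'^{-1}(p-M'y')=0$, we get $M'y'=p$. Thus $y$ is positive and is the same for all solutions.

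Consequently both inequalities in \eqref{eq:amgm} are equalities at $\xi$ in every row, and $b_i(\xi)$ is a negative multiple of $a_i\xi_i^d$. So for every nonzero off-diagonal entry $a_{i\alpha}$,
\begin{equation}\label{eq:align}
\frac{a_{i\alpha}\xi_\alpha}{a_i\xi_i^d}<0,\qquad\text{and}\qquad|\xi_\alpha|=y_j\ \text{ for all $j$ occurring in $\alpha$.}
\end{equation}
With $\epsilon_i=a_i\xi_i^d/|a_i\xi_i^d|$, this gives $\xi_j\,\partial_jF_i(\xi)=d\,\epsilon_iM_{ij}y_j$. As $M'$ is nonsingular, each solution is simple, and so the $D$ solutions are distinct.

Divide all solutions entrywise by one of them. By \eqref{eq:align} we obtain $D$ pairwise nonproportional vectors $\omega\in(\mathbb C\setminus\{0\})^n$ such that
\begin{equation}\label{eq:binom}
\omega_i^d=\omega_\alpha\qquad\text{whenever }a_{i\alpha}\ne0 .
\end{equation}
We show that there are fewer than $D$ such vectors. (Binomial systems of this kind also count the eigenvectors for the spectral radius of a nonnegative tensor \cite{FBH}.)

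Take a nonzero entry $a_{k\beta}$ such that $\beta$ contains two distinct indices. Among the indices in $\beta$, let $j$ be one with the shortest distance to $k$ in the directed graph of $S$. Let $\Pi$ be a shortest path from $j$ to $k$, which has length zero if $j=k$. Let $l\ne j$ be another index in $\beta$. By the choice of $j$, the path $\Pi$ avoids $l$.

In each row $i\ne l$ select a nonzero entry $a_{i\alpha_i}$ as follows. Put $\alpha_k=\beta$. If $i\ne k$ lies on $\Pi$, let $\alpha_i$ contain the successor of $i$ on $\Pi$. For every other $i$, let $\alpha_i$ contain the successor of $i$ on a shortest path to $\Pi\cup\{l\}$.

The matrix $B=(\nu_h(\alpha_i)/d)_{i,h\ne l}$ is substochastic. Every index reaches $l$ through the selected entries, so $B$ has spectral radius less than $1$. The path $\Pi$ and the edge from $k$ to $j$ form a cycle that avoids $l$, so some power of $B$ has positive trace. Hence
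\[
0<\det(I-B)=\exp\Big(-\sum_{s\ge1}\frac{\tr B^s}{s}\Big)<1 .
\]
Normalize $\omega_l=1$. The selected equations of \eqref{eq:binom} have the nonsingular integer exponent matrix $d(I-B)$. By the Smith normal form they have exactly $D\det(I-B)<D$ solutions with nonzero entries. This is a contradiction.
\end{proof}

\section{Application in bounds for products of eigenvalues}

For two lists $v,v'$ of $nD$ nonnegative numbers, write $v\prec v'$ if, for every $K\le nD$, the product of the $K$ largest entries of $v$ is at most the product of the $K$ largest entries of $v'$. This is weak log-majorization. It implies $\sum_kv_k^p\le\sum_k(v'_k)^p$ for all $p>0$ \cite{Weyl}. For a list $w$ of length $n$, let $w^{(D)}$ be the list in which each entry is repeated $D$ times.

\begin{lemma}\label{lem:maj}
Let $\Phi$ be stable and $w_1,\dots,w_n\ge0$. Write
\[
\Phi(zw_1,\dots,zw_n)=\Phi(0)\prod_{k=1}^{nD}(1-\mu_kz).
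\]
Then $(|\mu_k|)_k\prec w^{(D)}$.
\end{lemma}

\begin{proof}
Fix $\rho>0$ and put $v_i=w_i/\max(1,w_i/\rho)^2\le\rho$. For $|z|=1/\rho$, Lemma~\ref{lem:refl} gives
\[
\log|\Phi(zw)|\le\log|\Phi(zv)|+D\sum_i\log^+(w_i/\rho).
\]
The function $\log|\Phi(zv)|$ is harmonic for $|z|\le1/\rho$. Averaging over the circle and using Jensen's formula, we obtain
\begin{equation}\label{eq:jensen}
\sum_k\log^+(|\mu_k|/\rho)\le D\sum_i\log^+(w_i/\rho).
\end{equation}
If the $K$th largest entry of $w^{(D)}$ is positive, take it as $\rho$. The right side of \eqref{eq:jensen} is then the sum of $\log(\cdot/\rho)$ over the $K$ largest entries of $w^{(D)}$. The left side is at least the corresponding sum for the $|\mu_k|$, which proves the $K$th inequality. If that entry is zero, then $\Phi(zw)$ has degree less than $K$, and fewer than $K$ of the $\mu_k$ are nonzero.
\end{proof}

\subsection{Bounds from the inclusion discs}

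Schneider \cite{Schneider} showed that the moduli of the eigenvalues of a matrix are weakly log-majorized by its absolute row sums. The next theorem extends this to tensors and to all admissible radii.

\begin{theorem}\label{thm:log}
Let $r_1,\dots,r_n$ be admissible for $\mathcal A\in\mathbb C^{[m\times n]}$, and let $c\in\mathbb C$.
\begin{enumerate}
\item[(1)] We have $(|\lambda_k-c|)_k\prec(|a_i-c|+r_i)_i^{(D)}$.
\item[(2)] If $|a_i-c|>r_i$ for all $i$, then $(|\lambda_k-c|^{-1})_k\prec\big((|a_i-c|-r_i)^{-1}\big)_i^{(D)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By continuity we may assume that the radii are strictly admissible.

(1) Put $w_i=|a_i-c|+r_i$ and
\[
\Phi(t)=\Res\Big(\big((w_i-t_i(a_i-c))x_i^d-t_ib_i(x)\big)_{i\in N}\Big).
\]
By Lemmas~\ref{lem:res}(1) and~\ref{lem:free}, $\Phi$ is stable. Taking the factor $w_i$ out of the $i$th form gives
\[
\Phi(zw)=\Phi(0)\det\big(\mathcal I-z(\mathcal A-c\mathcal I)\big)=\Phi(0)\prod_k\big(1-(\lambda_k-c)z\big).
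\]
Now apply Lemma~\ref{lem:maj}.

(2) Put $w_i=(|a_i-c|-r_i)^{-1}$ and
\[
\Phi(t)=\Res\Big(\big((a_i-c-t_i/w_i)x_i^d+b_i(x)\big)_{i\in N}\Big).
\]
This polynomial is stable for the same reasons, and
\[
\Phi(zw)=\prod_k(\lambda_k-c-z)=\Phi(0)\prod_k\big(1-z/(\lambda_k-c)\big).
\]
Apply Lemma~\ref{lem:maj} again.
\end{proof}

\begin{corollary}\label{cor:power}
For the radii \eqref{eq:radii} and every $p>0$,
\[
\sum_{k=1}^{nD}|\lambda_k|^p\le D\sum_{i=1}^n(|a_i|+r_i)^p .
\]
\end{corollary}

\begin{remark}
For the adjacency tensor of a uniform hypergraph \cite{CD}, $a_i=0$ and the Ger\v{s}gorin radii are the vertex degrees. So the moduli of its eigenvalues are weakly log-majorized by the degrees, each taken $D$ times.
\end{remark}

\subsection{Inequalities of Weyl and Schur type}

Lemma~\ref{lem:maj} can also be used with the Euclidean norm. For $m=2$ and $h(x)=x$, the following is Weyl's inequality \cite{Weyl}.

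\begin{theorem}\label{thm:weyl}
Suppose that $\mathcal Ax^d=Lh(x)$, where $L$ is a matrix with $n$ rows and $h$ is a vector of forms of degree $d$ with $\|h(x)\|_2\le\|x^{[d]}\|_2$ for all $x\in\mathbb C^n$. Let $\sigma=(\sigma_1,\dots,\sigma_n)$ be the square roots of the eigenvalues of $LL^*$. Then $(|\lambda_k|)_k\prec\sigma^{(D)}$.
\end{theorem}

\begin{proof}
Write $L=U\diag(\sigma)V$, with $U$ unitary and $\|V\|_2\le1$. For $0<\theta<1$ put
\[
\Phi(t)=\Res\big(U^*x^{[d]}-\theta\diag(t)Vh(x)\big).
\]
If all $|t_i|\le1$, a common zero of these forms satisfies $\|x^{[d]}\|_2\le\theta\|x^{[d]}\|_2$. So $\Phi$ is stable. By Lemma~\ref{lem:res}(2), $\Phi(z\sigma)=\Phi(0)\prod_k(1-\theta\lambda_kz)$. Apply Lemma~\ref{lem:maj} and let $\theta\to1$.
\end{proof}

An explicit factorization comes from the averaging that defines the generated matrix, applied to the Euclidean norms of the fibres.

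\begin{corollary}\label{cor:schur}
For $\mathcal A\in\mathbb C^{[m\times n]}$ put
\[
\beta_\alpha=\Big(\sum_{i=1}^n|a_{i\alpha}|^2\Big)^{1/2},\qquad
\kappa_j=\frac1d\sum_{\alpha\in N^d}\nu_j(\alpha)\beta_\alpha .
\]
Then $\sum_{k=1}^{nD}|\lambda_k|^2\le D\sum_{j=1}^n\kappa_j^2$.
\end{corollary}

\begin{proof}
For each $\alpha$ with $\beta_\alpha>0$ put $\tau_\alpha=\sum_j\kappa_j\nu_j(\alpha)/d>0$, and set
\[
h_\alpha(x)=(\beta_\alpha/\tau_\alpha)^{1/2}x_\alpha,\qquad
L_{i\alpha}=(\tau_\alpha/\beta_\alpha)^{1/2}a_{i\alpha}.
\]
Then $\mathcal Ax^d=Lh(x)$ and $\tr LL^*=\sum_\alpha\beta_\alpha\tau_\alpha=\sum_j\kappa_j^2$. Two applications of the arithmetic--geometric mean inequality give
\[
\frac{|x_\alpha|^2}{\tau_\alpha}\le\prod_j\Big(\frac{|x_j|^{2d}}{\kappa_j}\Big)^{\nu_j(\alpha)/d}\le\sum_j\frac{\nu_j(\alpha)}d\,\frac{|x_j|^{2d}}{\kappa_j},
\]
where $j$ runs over the indices occurring in $\alpha$. Multiplying by $\beta_\alpha$ and summing yields $\|h(x)\|_2\le\|x^{[d]}\|_2$. Now use Theorem~\ref{thm:weyl}.
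\end{proof}

For $m=2$ this is Schur's inequality $\sum_k|\lambda_k|^2\le\sum_{i,j}|a_{ij}|^2$.

\section{Application in the distribution of eigenvalues among the discs}

\subsection{A Ger\v{s}gorin theorem for subharmonic functions}

The proof of Lemma~\ref{lem:maj} uses rotational symmetry about one point, which a general test function does not have. Instead we reflect each variable in its own circle. The result is not holomorphic, but its $\bar\partial$-derivative is a sum of $n$ bounded terms, each supported in one disc. Splitting a function in this way is familiar from Vitushkin's localization method \cite[Chapter VIII]{Gamelin}. Here it reduces the problem to the following estimate on a single disc.

We write $dA$ for area measure and $\mean$ for the average over a circle. Subharmonic functions are assumed not to be identically $-\infty$ on any component of their domain. For the potential theory used below see \cite{Ransford}.

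\begin{lemma}\label{lem:disc}
If $u$ is smooth and subharmonic near the disc $|z|\le9$, then
\[
\Lambda(u):=\mean_{|z|=3}u+\frac1{6\pi}\int_{|z|<3}|\nabla u|\,dA\le\max_{|z|\le9}u .
\]
\end{lemma}

\begin{proof}
After subtracting a constant we may assume that the maximum is $0$. By the Poisson--Jensen formula, $-u$ is then an integral, with nonnegative weights, of Poisson kernels of the disc $|z|<9$ and of its Green functions
\[
G_w(z)=\log\frac{|81-\bar wz|}{9|z-w|},\qquad s:=|w|<9 .
\]
Differentiating under the integral and using the triangle inequality, we see that it suffices to prove $\Lambda\le0$ for the negatives of these kernels. Each Poisson kernel is a limit of $G_w/\log(9/s)$ as $s\to9$, uniformly on $|z|\le3$ together with its gradient. So we need only show that $\Lambda(-G_w)\le0$.

The mean of $G_w$ on $|z|=3$ is $\log(9/\max(s,3))$. For $|z|\le3$,
\[
|\nabla G_w(z)|=\frac{81-s^2}{|z-w|\,|81-\bar wz|}\le\frac{81-s^2}{81-3s}\cdot\frac1{|z-w|}.
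\]
The integral of $1/|z-w|$ over $|z|<3$ is largest for $w=0$, where it equals $6\pi$. If $s>3$, then $|z-w|\ge(s/3)\,|z-9/\bar w|$ for $|z|\le3$, so the integral is at most $18\pi/s$. It remains to check that
\[
\frac{81-s^2}{81-3s}\cdot\frac3{\max(s,3)}\le\log\frac9{\max(s,3)} .
\]
For $s\le3$ the left side is $1+s(3-s)/(81-3s)\le33/32<\log3$. For $3\le s<9$ it is
\[
\frac{81-s^2}{s(27-s)}\le\frac{2(9-s)}{9+s}\le\log\frac9s .
\]
The first of these inequalities is equivalent to $(s-3)(s-9)\le0$. The second is $\log x\ge2(x-1)/(x+1)$ for $x=9/s\ge1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $r_1,\dots,r_n$ be admissible for $\mathcal A\in\mathbb C^{[m\times n]}$. If $u$ is subharmonic on an open set containing $\Gamma_1(9)\cup\dots\cup\Gamma_n(9)$, then
\begin{equation}\label{eq:main}
\sum_{k=1}^{nD}u(\lambda_k)\le D\sum_{i=1}^n\max_{\Gamma_i(9)}u .
\end{equation}
\end{theorem}

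\begin{proof}
Replace $r_i$ by $r_i+\varepsilon$, and replace $u$ by its convolution $u_\varepsilon\ge u$ with a radial mollifier of radius $\varepsilon$. The $i$th maximum is then at most the maximum of $u$ on $|z-a_i|\le9r_i+10\varepsilon$. By upper semicontinuity this tends to $\max_{\Gamma_i(9)}u$ as $\varepsilon\to0$. So we may assume that the radii are strictly admissible and that $u$ is smooth. All eigenvalues lie in the discs. After multiplying by a cutoff function we may therefore also assume that $u$ has compact support in $\mathbb C$ and is subharmonic near $\bigcup_i\Gamma_i(9)$.

By Lemmas~\ref{lem:res}(1) and~\ref{lem:free}, the polynomial
\[
\Phi(t)=\Res\big((x_i^d-t_ib_i(x)/r_i)_{i\in N}\big)
\]
is stable, and
\[
\chi(z)=\Phi\Big(\frac{r_1}{z-a_1},\dots,\frac{r_n}{z-a_n}\Big)\prod_{i=1}^n(z-a_i)^D .
\]
Let $f=D^{-1}\log\Phi$ be a holomorphic branch on the unit polydisc. When the other variables are fixed in the unit disc, $\Phi$ is a nonzero constant times $\prod_{k=1}^D(1-\zeta_kt_i)$, with all $|\zeta_k|<1$. Hence
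\begin{equation}\label{eq:deriv}
|\partial_if(t)|\le\frac1{1-|t_i|}.
\end{equation}

Define
\[
\rho_i(z)=\max(|z-a_i|,3r_i),\qquad
\psi_i(z)=\frac{r_i\,\overline{(z-a_i)}}{\rho_i(z)^2},\qquad
g=f(\psi_1,\dots,\psi_n).
\]
Each $\psi_i$ is Lipschitz and satisfies $|\psi_i|\le1/3$, so $g$ is Lipschitz. Apply Lemma~\ref{lem:refl} to the stable polynomial $\Phi(t/3)$ at the point $t_i=3r_i/(z-a_i)$. Since $\hat t_i/3=\psi_i(z)$, the function
\[
W(z)=\sum_{i=1}^n\log\rho_i(z)+\re g(z)-\frac1D\log|\chi(z)|
\]
is nonnegative almost everywhere. Outside $\bigcup_i\Gamma_i(3)$ no variable is reflected, and there $W=0$.

It follows that $\int W\Delta u\,dA\ge0$. Now $\log|z-\lambda|$ is the logarithmic potential of the unit mass at $\lambda$, and $\log\rho_i$ is that of the uniform probability measure on the circle $\partial\Gamma_i(3)$. Therefore
\begin{equation}\label{eq:green}
\frac1D\sum_ku(\lambda_k)\le\sum_i\mean_{\partial\Gamma_i(3)}u+\frac1{2\pi}\re\int g\,\Delta u\,dA .
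\end{equation}

The function $\psi_i$ is holomorphic outside $\Gamma_i(3)$, and $\bar\partial\psi_i=1/(9r_i)$ inside. Because $f$ is holomorphic, $\bar\partial g=\sum_i\partial_if(\psi)\,\bar\partial\psi_i$ almost everywhere. By \eqref{eq:deriv},
\[
|\bar\partial g|\le\sum_{i=1}^n\frac1{6r_i}\,\mathbf 1_{\Gamma_i(3)} .
\]
Using $\Delta=4\bar\partial\partial$ and $|\partial u|=|\nabla u|/2$, we integrate by parts:
\[
\Big|\frac1{2\pi}\int g\,\Delta u\,dA\Big|=\Big|\frac2\pi\int\bar\partial g\;\partial u\,dA\Big|\le\sum_{i=1}^n\frac1{6\pi r_i}\int_{\Gamma_i(3)}|\nabla u|\,dA .
\]
So the right side of \eqref{eq:green} is at most $\sum_i\Lambda(u_i)$, where $u_i(z)=u(a_i+r_iz)$. Lemma~\ref{lem:disc} completes the proof.
\end{proof}

\begin{corollary}\label{cor:hol}
Let the radii be admissible, and let $h$ be holomorphic near $\bigcup_i\Gamma_i(9)$. Then
\[
\prod_{k=1}^{nD}|h(\lambda_k)|\le\prod_{i=1}^n\max_{\Gamma_i(9)}|h|^D .
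\]
\end{corollary}

\begin{proof}
Take $u=\log\max(|h|,\delta)$ in Theorem~\ref{thm:main} and let $\delta\to0$.
\end{proof}

For a matrix $B$, this bounds $|\det h(B)|$ by the product of the maxima of $|h|$ on the enlarged Ger\v{s}gorin discs.

The next corollary gives a fractional assignment of the eigenvalues in which every disc receives total weight exactly $D$.

\begin{corollary}\label{cor:assign}
Let the radii be admissible. There are numbers $p_{ki}\ge0$ with $\sum_ip_{ki}=1$ for every $k$ and $\sum_kp_{ki}=D$ for every $i$, such that
\[
\Big|\lambda_k-\sum_{i=1}^np_{ki}a_i\Big|\le9\sum_{i=1}^np_{ki}r_i,\qquad k=1,\dots,nD .
\]
\end{corollary}

\begin{proof}
The vectors in $\mathbb C^{nD}$ for which such numbers exist form a compact convex set. Suppose that $(\lambda_k)$ is not in it. By separation there are $\eta_k\in\mathbb C$ such that
\[
\sum_k\re(\eta_k\lambda_k)>\max_p\sum_{k,i}p_{ki}c_{ki},\qquad c_{ki}=\re(\eta_ka_i)+9|\eta_k|r_i ,
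\]
where $p$ ranges over the nonnegative arrays with the prescribed sums. By linear programming duality, the maximum equals $\sum_k\sigma_k+D\sum_i\tau_i$ for some real numbers with $\sigma_k+\tau_i\ge c_{ki}$. The convex function $u(z)=\max_k(\re(\eta_kz)-\sigma_k)$ is at most $\tau_i$ on $\Gamma_i(9)$, while $\sum_ku(\lambda_k)>D\sum_i\tau_i$. This contradicts Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also counts outlying eigenvalues. Let $J\subset N$, and suppose that $u\ge0$ is subharmonic on $\mathbb C$ and vanishes on $\Gamma_i(9)$ for all $i\notin J$. When these discs have positive radii, one may take the Green function with pole at infinity of the exterior of their union, extended by zero. Then the fraction of eigenvalues with $u(\lambda)\ge\delta>0$ is at most $(n\delta)^{-1}\sum_{i\in J}\max_{\Gamma_i(9)}u$. The discs with $i\in J$ may overlap all the others.
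\end{remark}

\subsection{Numerical examples}

\begin{example}\label{ex:two}
Let $n=2$ and let $\mathcal A$ be the row diagonal tensor with $\mathcal Ax^d=(x_2^d,\ \varepsilon^2x_1^d)^\top$, where $0<\varepsilon<1$. The Ger\v{s}gorin discs have centre $0$ and radii $1$ and $\varepsilon^2$. The eigenvalues are $\pm\varepsilon$, each with multiplicity $D$. For any fixed $\theta$ and small $\varepsilon$, the disc $\Gamma_2(\theta)$ contains no eigenvalue. So \eqref{eq:main} fails for general continuous $u$, whatever constant replaces $9$. Equality holds in Theorem~\ref{thm:log}(1) for $c=0$ and $K=2D$. The choice $u=\log|z|$ shows that $9$ cannot be replaced by a number less than $1$.
\end{example}

\begin{example}
Let $\mathcal B$ be the adjacency tensor of a single edge on three vertices, so that $\mathcal Bx^2=(x_2x_3,\ x_1x_3,\ x_1x_2)^\top$ and $D=4$. Its characteristic polynomial is $z^3(z^3-1)^3$ \cite{CD}. The matrix $S$ has zero diagonal and off-diagonal entries $1/2$.

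For $\mathcal A=2\mathcal I-\mathcal B$ we have $\det\mathcal A=2744$, and Theorem~\ref{thm:ost} gives the lower bound $(25/4)^4>1525$. Since $1$ is an eigenvalue of $\mathcal A$, applying any inclusion set to each eigenvalue separately gives a lower bound of at most $1$.

For $\mathcal B$ itself, $\sum_k|\lambda_k|^2=9$, and Corollary~\ref{cor:schur} gives the bound $12$. On the other hand $D\sum_{i,j}s_{ij}^2=6$. So Schur's inequality does not extend to tensors by simply substituting the generated matrix.
\end{example}

\begin{example}
Suppose that all entries of $\mathcal A$ have modulus at most $1$. Then every eigenvalue has modulus at most $n^d$, and the all-ones tensor attains this value. Here $\kappa_j\le n^{d-1/2}$, so Corollary~\ref{cor:schur} gives $\sum_k|\lambda_k|^2\le Dn^{2d}$. Hence the fraction of eigenvalues with modulus at least $\delta n^d$ is at most $1/(n\delta^2)$.
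\end{example}

\section*{Conclusions}

The tensor-generated matrix controls the distribution of all $nD$ eigenvalues as well as their location. Against subharmonic test functions, each disc of an admissible family accounts for $D$ eigenvalues after a ninefold enlargement. For products of distances to a point it does so without enlargement. When the generated matrix is an $H$-matrix with positive diagonal, it also gives a sharp lower bound for the modulus of the determinant.

We have not determined the best constant in Theorem~\ref{thm:main}. It lies between $1$ and $9$, and we do not know whether it equals $1$, even for matrices.

\end{document}
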